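# Curve Forecasting by Random Predictive Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive factors of Kargin and Onatski are the best $k$ linear summaries of a functional autoregression when the forecast uses only their current values. This paper asks whether the factors need to be chosen at all once their past values are used too.

We show that $k$ fixed random mixtures of the factors, with their lags, have a small excess error. Up to a polynomial factor and a bounded shift of the index, it is at most the geometric mean of the first $k/2$ errors of the two-sided dynamic principal components. The bound does not depend on the dimension or the persistence of the process, and it holds for all linear processes with summable coefficients. Both the geometric mean and the fraction $1/2$ are exact. In the worst case over linear processes, no fixed weights do better, even if the law of the process is known. Thus polynomial rates are preserved, while the rate $e^{-ck}$ becomes $e^{-ck/4}$.

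In a model of futures rates, a bounded number of random mixtures does the work of a number of predictive factors proportional to the number of maturities.

KEY WORDS: Functional data analysis; Predictive factor; Random projection; Dynamic principal component; Wiener filter; Corona theorem; Term structure

# 1 Introduction

A forecast of a curve is usually computed from a few scalar time series extracted from the data. The standard model, studied by Bosq (2000), is the autoregression

$$f_{t+1}=\rho f_t+\varepsilon_{t+1} \tag{1}$$

in a Hilbert space $H$. Here $\rho$ is bounded, $\|\rho^j\|<1$ for some $j$, and the $\varepsilon_t$ are i.i.d., centered and square integrable.

Kargin and Onatski (2008) decompose the optimal forecast as

$$\rho f_t=\sum_j\sigma_j\pi_{j,t}\,e_j,\qquad \sigma_1\ge\sigma_2\ge\dots$$

The $e_j$ are orthonormal, and the *predictive factors* $\pi_{j,t}$ are uncorrelated linear functionals of $f_t$ with unit variance. The first $k$ terms give the best forecast of rank $k$. The authors interpret the first $k$ factors as the best summary of the dynamics by $k$ univariate processes, in the sense of this forecasting problem.

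Someone who follows $k$ univariate processes also knows their past, however. For such a forecaster the leading factors can be a poor choice, because their lags may say nothing about the omitted factors. We consider instead the mixtures

$$x_{i,t}=\sum_j\gamma_{ij}\sigma_j\pi_{j,t},\qquad i=1,\dots,k, \tag{2}$$

where the $\gamma_{ij}$ are standard normal numbers, drawn once and then held fixed. How much of the forecast can be recovered from their history?

We compare the mixtures with a demanding benchmark. Let $B(j)$ be the error of reconstructing $\rho f_t$ from its first $j$ dynamic principal components. These components are tailored to the spectral density and use the future as well as the past. No time-invariant linear scheme with $j$ series does better.

Theorem 1 shows that $k\ge 2m+16$ random mixtures have expected excess error at most

$$C\Big(\frac{k}{k-2m}\Big)^5\big(B(0)B(1)\cdots B(m-1)\big)^{1/m},$$

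where $C$ is an absolute constant. Theorem 2 shows that with $k<2m$ the error can be of the order of the same geometric mean, however small $B(m),B(m+1),\dots$ are. For moving averages this lower bound applies to every choice of fixed weights. Theorem 3 derives the exact worst-case rates.

The number 2 has a simple source. Take two independent series whose spectra fill complementary frequency bands. Their sum determines both of them if the future is available. But the sum can be white noise, and then its past does not separate them. Hence one dynamic component can require two observed series. Theorem 1 says that this doubling and the geometric mean account for the whole loss.

Several lines of earlier work are relevant. Dynamic principal components are due to Brillinger (1981). Panaretos and Tavakoli (2013) and Hörmann, Kidziński and Hallin (2015) extended them to curves. Peña, Smucler and Yohai (2019) optimize one-sided components numerically and prove consistency, including in a factor model with a growing cross-section. Anderson and Deistler (2008), Forni et al. (2015) and Gersing (2024) obtain exact one-sided representations for generic rational spectra of reduced rank or for infinite panels. Belabbas (2016) optimizes the weights of a Kalman filter. These results do not bound the error of weights chosen without knowledge of the dynamics.

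Without lags, random weights are well understood: see Halko, Martinsson and Tropp (2011) and, for forecasting, Boot and Nibbering (2019). In that setting $m+2$ Gaussian combinations compete with $m$ principal components up to a factor $m+1$, so there is no doubling. Geometric means of approximation errors also occur in the analysis of greedy algorithms by DeVore, Petrova and Wojtaszczyk (2013).

Our analytic tool is Wolff's proof of the corona and ideal theorems (Garnett, 2007, Chapter VIII), in a dual form close to that of Treil and Wick (2005). The critical role of the exponent 2 in that theory is known; see Treil (2002). We average Wolff's estimate over a random direction, which replaces its uniform hypothesis by a determinant.

Section 2 states the theorems, Section 3 works out an example, and Section 4 lists what remains open. The Appendix contains the proofs.

# 2 The random factor analysis

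Let $H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Integrals over the unit circle $\mathbb T$ use the Lebesgue measure of total mass one.

**Assumption 1** *The process to be recovered is $g_t=\sum_{l\ge0}A_l\varepsilon_{t-l}$, where the $A_l$ are operators on $H$ with $\sum_l\|A_l\|<\infty$. The $\varepsilon_t$ are i.i.d. and centered, with trace-class covariance operator $C_\varepsilon$.*

In model (1), both $\rho f_t$ and $f_t$ satisfy this assumption.

**Definition 1** *The **error** of scalar series $x_{1,t},\dots,x_{k,t}$, jointly stationary with $g_t$, is*

$$\mathcal E=\inf E\Big\|g_t-\sum_{i=1}^k\sum_{l=0}^{L}x_{i,t-l}\,a_{i,l}\Big\|^2,$$

*where the infimum is over finite $L$ and loadings $a_{i,l}\in H$. We denote by $D(k)$ the infimum of $\mathcal E$ over all series $x_{i,t}=\langle g_t,u_i\rangle$ with **fixed weights** $u_i\in H$.*

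If $g_t=\rho f_t$, the best linear forecast of $f_{t+1}$ from the history of these series has mean squared error $E\|\varepsilon_t\|^2+\mathcal E$.

**Definition 2** *Let $\{e_j\}$ be an orthonormal basis, and let the $\gamma_{ij}$ be independent standard normal variables, independent of the process. The **random factors** are*

$$x_{i,t}=\sum_j\gamma_{ij}\langle g_t,e_j\rangle,\qquad i=1,\dots,k.$$

*Their error is computed for fixed $\gamma$, and its mean over $\gamma$ is denoted by $R(k)$. We write $R_\eta(k)$ for the same mean when each factor is recorded with an independent white noise of variance $\eta\ge 0$.*

The series converges in mean square for almost every $\gamma$, and $R_\eta(k)$ does not depend on the basis. For $g_t=\rho f_t$ we obtain the mixtures (2).

**Notation 1** *Let $\Psi(z)=\sum_lz^lA_lC_\varepsilon^{1/2}$. Let $\lambda_1(z)\ge\lambda_2(z)\ge\dots$ be the eigenvalues of the spectral density $S(z)=\Psi(z)\Psi(z)^*$, $z\in\mathbb T$. Put*

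$$B(j)=\int_{\mathbb T}\sum_{i>j}\lambda_i .$$

*For a nonnegative sequence $\beta=(\beta_j)_{j\ge0}$, put $G_m(\beta)=(\beta_0\beta_1\cdots\beta_{m-1})^{1/m}$.*

We have

$$B(k)\le D(k)\le R(k). \tag{3}$$

The first inequality is the Schmidt–Eckart–Young theorem applied at each frequency, since a reconstruction from $k$ series has a transfer function of rank at most $k$. The second holds because each random factor is a mean-square limit of factors with weights in $H$.

**Theorem 1** *Let Assumption 1 hold, and let $m\ge1$, $k\ge2m+16$ and $\eta\ge0$. Then*

$$R_\eta(k)\le C\Big(\frac{k}{k-2m}\Big)^5\prod_{j=0}^{m-1}\big(B(j)+\eta\big)^{1/m},$$

*where $C$ is an absolute constant. One can take $C=4\cdot10^6$.*

We have not tried to make $C$ small. Its independence of the process means, in particular, that the inequality does not deteriorate as $\rho$ approaches a unit root.

The theorem also applies to $g_t=f_t$. The factors are then random projections of the observed curve and require no knowledge of the model. Applying $\rho$ to the reconstruction of $f_t$ shows that their excess forecast error is at most $\|\rho\|^2$ times the bound, with $B$ computed from the spectrum of $f_t$.

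We turn to the lower bound. For a positive nonincreasing sequence $\beta$, let $\mathcal P(\beta)$ be the class of processes that satisfy Assumption 1 and have $B(j)\le\beta_j$ for all $j\ge0$.

**Theorem 2** *Let $\beta$ be positive and nonincreasing, let $1\le k<2m$, and let*

$$0<b<\frac18\Big(1-\frac{k}{2m}\Big)G_m(\beta).$$

(a) *There is a finite moving average in $\mathcal P(\beta)$ with $D(k)>b$.*

(b) *There is an autoregression (1) such that $g_t=\rho f_t$ belongs to $\mathcal P(\beta)$ and $R(k)>b$.*

(c) *Given $\eta>0$, this autoregression can be chosen so that any $k$ factors $\langle g_t,u_i\rangle$ with $\|u_i\|\le1$, recorded with white noise of variance $\eta$, have error at least $b$.*

The two theorems meet at $k=2m$. Let $W(k)$ denote any one of the following three quantities:

- the supremum of $D(k)$ over $\mathcal P(\beta)$;
- the supremum of $R(k)$ over $\mathcal P(\beta)$;
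- the supremum of $R(k)$ over the members of $\mathcal P(\beta)$ of the form $\rho f_t$.

**Theorem 3** *For every positive nonincreasing $\beta$ and every $k\ge18$,*

$$\frac{G_{\lfloor k/2\rfloor+1}(\beta)}{8(k+1)}\le W(k)\le4k^5\,G_{\lfloor k/2\rfloor-8}(\beta). \tag{4}$$

*Moreover, for $a,c>0$:*

(a) *If $\beta_j=(j+1)^{-a}$, then $W(k)\asymp k^{-a}$ as $k\to\infty$.*

(b) *If $\beta_j=\exp(-cj^a)$, then $\log W(k)\sim-\dfrac{c}{1+a}\Big(\dfrac k2\Big)^a$ as $k\to\infty$.*

(c) *Let $\beta_j=1$ for $j<r$ and $\beta_j=\epsilon\le 1$ for $j\ge r$. If $1\le k<2r$, then $W(k)\ge1/(16r)$ for every $\epsilon>0$. If $k\ge2r+18$, then $W(k)\to0$ as $\epsilon\to0$.*

Part (c) contrasts with the theory of generic rational spectra, where $r+1$ series suffice to recover $r$ shocks (Anderson and Deistler, 2008; Forni et al., 2015). If we know only that $r$ dynamic components explain almost all of the variance, then $2r+O(1)$ fixed weights are necessary and sufficient.

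# 3 Term Structure Example

Consider futures contracts with $1,\dots,N$ periods to delivery. The rate on each contract is a random walk started when the contract is listed, and different contracts are independent. Thus

$$f_{t+1}(j)=f_t(j+1)+\varepsilon_{t+1}(j),\qquad j=1,\dots,N,$$

where $f_t(N+1)=0$ and the shocks are independent with unit variance. The nonzero coordinates of $\rho f_t$ are $f_t(2),\dots,f_t(N)$. They are independent, and their variances are the ages $N-1,\dots,1$ of the contracts.

For $k<N$, the first $k$ predictive factors are proportional to $f_t(2),\dots,f_t(k+1)$. Their history involves only contracts delivered by time $t+k+1$, which are independent of the remaining coordinates. Lags therefore add nothing, and the error is $(N-k)(N-k-1)/2$. To capture 99% of the predictable variance one needs about $0.9N$ factors.

Now follow the contracts whose ages are multiples of $p=\lceil N/(j+1)\rceil$. This takes at most $j$ fixed weights. Predict each rate by its last recorded value, or by zero if there is none. The error is at most $N(p-1)/2$. By (3),

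$$B(j)\le\frac{N^2}{2(j+1)},\qquad G_m(B)\le\frac{N^2}{2(m!)^{1/m}}\le\frac{eN^2}{2m}.$$

Theorem 1 with $m=\lfloor k/3\rfloor$ gives $R(k)\le C'N^2/k$ for $k\ge48$, with $C'$ absolute. Hence the number of random mixtures needed to capture 99% of the predictable variance, on average, is bounded independently of $N$.

# 4 Conclusion

When lags are allowed, random mixtures of the predictive factors have a guarantee that the leading factors lack. Their worst-case error is found by halving the number of factors and taking a geometric mean of the two-sided errors. Over linear processes, optimizing the fixed weights does not improve this rule.

Our results concern population errors with optimal loadings, and we have not studied the cost of estimating the loadings. The additive constant 16 is probably not the best possible. We also leave open the sharp bound for weights that are tailored to a given autoregression and recorded without any noise. Such weights can exploit arbitrarily small components of the curve, and Theorem 2(c) does not cover them.

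# 5 Appendix

In the proofs, $|\cdot|$ is the Euclidean norm, $T$ as a superscript denotes the transpose, and a prime denotes the complex derivative. The Hardy space of the unit disc is $H^2$, and $\|\cdot\|_{\mathbb T}$ is the norm of $L^2(\mathbb T)$.

## 5.1 Proof of Theorem 1

We add one more random factor and predict it from the others. Lemmas 1–3 bound the error of this prediction by a determinant, and Lemmas 4 and 5 estimate the determinant.

Let $d\nu=\frac2\pi\log\frac1{|z|}\,dx\,dy$ on the disc, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. For $\Phi$ smooth near the closed disc, Green's formula reads

$$\int_{\mathbb T}\Phi-\Phi(0)=\int\partial\bar\partial\Phi\,d\nu . \tag{5}$$

Taking $\Phi=|\zeta|^2$ gives $\|\zeta'\|_\nu\le\|\zeta\|_{\mathbb T}$ for analytic vector functions $\zeta$.

In Lemmas 1 and 2, the given functions are analytic near the closed disc, $F$ is a vector function with $0<|F|\le1$ on the closed disc, and $0<\delta\le1$. The first lemma is a standard estimate going back to Uchiyama.

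**Lemma 1** *For every vector function $\zeta$,*

$$\big\|\,|\zeta|\,|F'|\,|F|^{\delta-1}\big\|_\nu\le\frac2\delta\|\zeta\|_{\mathbb T}.$$

**Proof:** Put $\phi=|F|^{2\delta}\in(0,1]$. Then

$$\partial\bar\partial\phi=\delta|F|^{2\delta-2}|F'|^2-\delta(1-\delta)|F|^{2\delta-4}|F^*F'|^2\ge\delta^2|F|^{2\delta-2}|F'|^2 .$$

Also,

$$\partial\bar\partial(e^\phi|\zeta|^2)=e^\phi\big(|\zeta|^2\partial\bar\partial\phi+|\zeta'+\zeta\,\partial\phi|^2\big)\ge|\zeta|^2\partial\bar\partial\phi.$$

Apply (5) to $e^\phi|\zeta|^2$ and use $e\le4$. QED.

**Lemma 2** *For every scalar function $a$ there is a vector function $v\in H^2$ such that $v^TF=a$ and*

$$\|v\|_{\mathbb T}\le I_0+\frac5\delta I_1+\frac2\delta I_2,$$

*where*

$$I_0=\big\|a|F|^{-1}\big\|_{\mathbb T},\qquad I_1=\big\|a|F'||F|^{-3-\delta}\big\|_\nu,\qquad I_2=\big\|a'|F|^{-2-\delta}\big\|_\nu .$$

**Proof:** Write $x\wedge y=(x_iy_j-x_jy_i)_{i<j}$, so that $|x\wedge y|\le|x||y|$. For a vector polynomial $\xi$ with $\xi(0)=0$, put

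$$\zeta=F\wedge\xi,\qquad \Lambda(\xi)=\int_{\mathbb T}a\,\frac{F^*\xi}{|F|^2}.$$

By the Cauchy–Binet identity,

$$\bar\partial\,\frac{F^*\xi}{|F|^2}=\frac{|F|^2F'^*\xi-(F^*\xi)(F'^*F)}{|F|^4}=\frac{(F\wedge F')^*\zeta}{|F|^4}.$$

Hence (5) gives

$$\Lambda(\xi)=\int|F|^{-4}(F\wedge F')^*\Big(a\zeta'+a'\zeta-2a\zeta\,\frac{F^*F'}{|F|^2}\Big)d\nu .$$

By the Cauchy–Schwarz inequality and Lemma 1, the three terms are bounded by $\|\zeta\|_{\mathbb T}$ times $I_1$, $2I_2/\delta$ and $4I_1/\delta$, respectively. Thus

$$|\Lambda(\xi)|\le A\|F\wedge\xi\|_{\mathbb T},\qquad A=(5I_1+2I_2)/\delta.$$

By the Riesz representation theorem, $\Lambda(\xi)=\int_{\mathbb T}\chi^T(F\wedge\xi)$ for some $\chi$ with $\|\chi\|_{\mathbb T}\le A$. Define $v_1$ on $\mathbb T$ by requiring $v_1^Tx=\chi^T(F\wedge x)$ for all vectors $x$. Then $|v_1|\le|\chi|$ and $v_1^TF=0$.

The function $v=a\bar F/|F|^2-v_1$ satisfies $v^TF=a$ and the required bound. Moreover, $\int_{\mathbb T}v^T\xi=0$ for all $\xi$ as above, so $v\in H^2$. QED.

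**Lemma 3** *Let $\Sigma$ be a bounded measurable function on $\mathbb T$ whose values are positive semidefinite $n\times n$ matrices. Let $\mu$ be a measurable function bounded between two positive constants. For a unit vector $w\in\mathbb R^n$, put*

$$V(w)=\inf\Big\{\int_{\mathbb T}c^T(\mu I+\Sigma)\bar c:\ c\text{ is a vector polynomial},\ w^Tc\equiv1\Big\}.$$

*Suppose that $0<\delta\le1/2$ and $n\delta\ge17/2$, and put $s=2+3\delta$. Then, for $w$ uniform on the sphere,*

$$E_wV(w)\le1600\,\delta^{-4}\int_{\mathbb T}\mu\det(I+\Sigma/\mu)^{s/n}.$$

**Proof:** We use the factorization theorem of Wiener and Masani (1957, 1958): a measurable Hermitian matrix function on $\mathbb T$, bounded above and below by positive multiples of $I$, equals $XX^*$ with $X$ and $X^{-1}$ bounded and analytic in the disc.

Write $I+\Sigma/\mu=XX^*$ and $M=X^{-1}$. Then $\|M\|\le1$ on the circle, and hence in the disc. Let $\tau$ be an analytic $n$-th root of $\det M$, so that $0<|\tau|\le1$. Let $h$ be the outer function with

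$$|h|^2=\mu|\tau|^{-2s}=\mu\det(I+\Sigma/\mu)^{s/n}\quad\text{on }\mathbb T .$$

Put $a=h\tau^s$ and $F=Mw$. Then $|a|^2=\mu$ on $\mathbb T$, and $1/a$ is bounded in the disc.

Suppose that $v\in H^2$ solves $v^TF=a$. Then $c=M^Tv/a$ belongs to $H^2$, satisfies $w^Tc\equiv1$, and has $c^T(\mu I+\Sigma)\bar c=|v|^2$. The Taylor polynomials of $c$ satisfy the same constraint and converge to $c$ in $L^2$. Consequently,

$$V(w)\le\|v\|_{\mathbb T}^2 . \tag{6}$$

We need two averages over the sphere. For a real positive definite matrix $A$, the formula for the volume of an ellipsoid gives $E_w(w^TAw)^{-n/2}=(\det A)^{-1/2}$. Take $A=\operatorname{Re}(M^*M)$, so that $w^TAw=|F|^2$. Concavity of $\log\det$ gives $\det A\ge|\det M|^2$. Therefore the ratio $J=|\tau|/|F|$ satisfies, at every point of the disc,

$$E_wJ^t\le1\qquad(0\le t\le n). \tag{7}$$

Next, $E_w(w^TAw)^2=\big((\operatorname{tr}A)^2+2\operatorname{tr}A^2\big)/(n(n+2))$ for real symmetric $A$. Hence

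$$\big(E_w|F'|^4\big)^{1/2}\le\sqrt3\,\|M'\|_2^2/n . \tag{8}$$

For the moment, replace $M,\tau,h$ by their dilates $M(rz),\tau(rz),h(rz)$ with $r<1$, keeping the notation. We estimate the three quantities of Lemma 2.

*The term $I_0$.* Since $|a|/|F|\le|h|J$, (7) gives $E_wI_0^2\le\|h\|_{\mathbb T}^2$.

*The term $I_2$.* Differentiating $a=h\tau^s$, we get

$$|a'||F|^{-2-\delta}\le J^{2+\delta}\big(|h'|+4|h||\tau'||\tau|^{\delta-1}\big).$$

By (7) and by Lemma 1 applied to $\tau$,

$$(E_wI_2^2)^{1/2}\le(1+8/\delta)\|h\|_{\mathbb T}\le\frac9\delta\|h\|_{\mathbb T}.$$

*The term $I_1$.* Put $q=s(1-\delta)/\delta$. We claim that

$$|a||F|^{-3-\delta}=|h|J^s|F|^{2\delta-1}\le|h|\big(|F|^{\delta-1}+J^q\big). \tag{9}$$

If $J^s|F|^\delta\le1$, the first term on the right suffices. Otherwise $|F|^{-1}<J^{s/\delta}$, and the second term suffices because $1-2\delta\ge0$.

By Lemma 1, the first term of (9) contributes at most $2\|h\|_{\mathbb T}/\delta$ to $I_1$. For the second, note that $s(1-\delta)\le25/12$, so $4q\le25/(3\delta)\le n$. The Cauchy–Schwarz inequality, (7) and (8) give

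$$E_w\int|h|^2|F'|^2J^{2q}\,d\nu\le\frac{\sqrt3}{n}\int\|hM'\|_2^2\,d\nu\le4\sqrt3\,\|h\|_{\mathbb T}^2 .$$

The last step uses $hM'=(hM)'-h'M$ and $\|M\|_2^2\le n$. Thus

$$(E_wI_1^2)^{1/2}\le(2/\delta+3)\|h\|_{\mathbb T}\le\frac4\delta\|h\|_{\mathbb T}.$$

Let $Q_r(w)$ be the bound of Lemma 2 for the dilated functions, and let $v_r$ be the corresponding solution. Dilation does not increase $\|h\|_{\mathbb T}$. So, with the original $h$,

$$(E_wQ_r^2)^{1/2}\le(1+38\delta^{-2})\|h\|_{\mathbb T}\le40\,\delta^{-2}\|h\|_{\mathbb T}.$$

Let $r\to1$ along a fixed sequence. Whenever $\liminf Q_r(w)$ is finite, choose a subsequence that attains this lower limit and along which $v_r$ converges weakly in $H^2$. Weak convergence implies pointwise convergence in the disc, so the limit solves $v^TF=a$. By (6), $V(w)\le\liminf Q_r(w)^2$. Fatou's lemma completes the proof. QED.

From now on, $n=k+1$ and $U=(\gamma_{ij})$ is the Gaussian matrix with $n$ rows. For fixed $U$, the $n$ random factors have the spectral density $\Sigma=(U\Psi)(U\Psi)^*$. It is almost surely bounded, because

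$$E\sum_l\|UA_lC_\varepsilon^{1/2}\|_2\le\sqrt n\,\|C_\varepsilon^{1/2}\|_2\sum_l\|A_l\|<\infty.$$

**Lemma 4** *For every $z\in\mathbb T$ and $\alpha>0$,*

$$E_U\det\Big(I+\frac{\Sigma(z)}{n\alpha}\Big)\le\prod_i\Big(1+\frac{\lambda_i(z)}\alpha\Big).$$

**Proof:** First let $S$ be a finite matrix, and let $\Delta_j$ be the sum of its principal minors of order $j$. Minors of $U$ on a given set of $j$ rows have second moment $j!$, and those on different sets of columns are uncorrelated. By the Cauchy–Binet formula, each principal minor of $USU^T$ of order $j$ has mean $j!\Delta_j$. The expectation in the lemma is therefore

$$\sum_j\binom nj\frac{j!\,\Delta_j}{(n\alpha)^j}\le\sum_j\frac{\Delta_j}{\alpha^j}=\det(I+S/\alpha).$$

In general, compress $S$ to the first $N$ coordinates. This does not increase its eigenvalues, and the corresponding matrices $\Sigma(z)$ converge in probability as $N\to\infty$. Apply Fatou's lemma. QED.

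**Lemma 5** *Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $t_0\ge\dots\ge t_{m-1}>0$ satisfy $\sum_{i>j}\lambda_i\le t_j$ for $j<m$. For real $p>m$ and $\alpha=t_{m-1}/p$,*

$$t_{m-1}\prod_i(1+\lambda_i/\alpha)^{1/p}\le\frac{4e}{1-m/p}\,(t_0\cdots t_{m-1})^{1/m}.$$

**Proof:** Put $\kappa=m/p$ and $\lambda(x)=\lambda_{\lceil x\rceil}$. For $0<x<p$,

$$(1-\kappa)x\lambda(x)\le\int_{\kappa x}^\infty\lambda(y)\,dy\le t_{\lfloor\kappa x\rfloor}.$$

Hence

$$1+\frac{\lambda(x)}\alpha\le\frac{t_{\lfloor\kappa x\rfloor}}{(1-\kappa)t_{m-1}}\Big(1+\frac px\Big).$$

Take logarithms and average over $(0,p)$. The average of $\log t_{\lfloor\kappa x\rfloor}$ is $m^{-1}\sum_{j<m}\log t_j$, and that of $\log(1+p/x)$ is $\log4$. The remaining part of the logarithm of the product is

$$\frac1p\int_p^\infty\log\Big(1+\frac{\lambda(x)}\alpha\Big)dx\le\frac{t_{m-1}}{p\alpha}=1.$$

QED.

We can now prove Theorem 1. Removing the recording noise does not increase the error, and the asserted bound is continuous in $\eta$. So we may assume that $\eta>0$. Put

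$$\theta=\frac{n-2m}n,\qquad\delta=\frac\theta2,\qquad s=2+3\delta,\qquad p=\frac ns .$$

Since $n-2m\ge17$, the conditions of Lemma 3 on $\delta$ hold. Also $s\le7/2$ and

$$1-m/p=\theta-3\delta m/n\ge\theta/4.$$

Define the nonrandom functions

$$t_j(z)=\eta+\sum_{i>j}\lambda_i(z),\qquad\alpha=t_{m-1}/p,\qquad\mu=n\alpha=s\,t_{m-1}\ge\eta .$$

Let $V_U$ be the function of Lemma 3 for $\Sigma$ and this $\mu$.

Fix the first $k$ rows of $U$. Project each coordinate $\langle g_0,e_j\rangle$ onto the closed span of the current and past values of the $k$ noisy factors, and call the residual $r_j$. Then $\mathcal E=\sum_jEr_j^2$. The residual of the $n$-th noisy factor is $\sum_j\gamma_{nj}r_j$ plus its own noise. Its variance, averaged over the last row of $U$, is $\mathcal E+\eta$.

For fixed $U$, this variance is the infimum of $\int_{\mathbb T}c^T(\eta I+\Sigma)\bar c$ over polynomial filters $c$ whose last coordinate is identically one. Complex coefficients give no advantage, since taking real parts does not increase the variance. As $\mu\ge\eta$, we obtain

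$$R_\eta(k)\le E_UV_U(w)\quad\text{for }w=(0,\dots,0,1)^T.$$

For an orthogonal matrix $O$, the matrix $OU$ has the law of $U$, and $V_{OU}(w)=V_U(O^Tw)$. So $E_UV_U(w)$ does not depend on $w$, and we may average it over the sphere. Lemma 3, Jensen's inequality with the exponent $s/n\le1$, and Lemmas 4 and 5 give

$$\begin{aligned}
R_\eta(k)&\le1600\,\delta^{-4}s\int_{\mathbb T}t_{m-1}\prod_i(1+\lambda_i/\alpha)^{1/p}\\
&\le1600\cdot16\cdot\tfrac72\cdot16e\;\theta^{-5}\int_{\mathbb T}(t_0\cdots t_{m-1})^{1/m}.
\end{aligned}$$

The numerical factor is less than $4\cdot10^6$, and $\theta\ge(k-2m)/k$. By Hölder's inequality, the last integral is at most $\prod_{j<m}(B(j)+\eta)^{1/m}$. QED.

## 5.2 Proof of Theorem 2

**Proof of Theorem 2a):** We use $2m$ independent scalar series, divided into two groups of $m$. Write $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$. Assign the band $\Omega=\{|\omega|<\pi/2\}$ to the first group and its complement to the second. Within each group the largest eigenvalues will alternate rapidly among the series.

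For integers $l\ge1$ and $1\le i\le2m$, define the step function

$$s_i^{(l)}(\omega)=\frac1{2m}\begin{cases}\beta_{(i+\lfloor2ml|\omega|/\pi\rfloor)\bmod m}&\text{on the band of series }i,\\ \beta_{2m-1}&\text{on the other band.}\end{cases}$$

At every frequency, these $2m$ numbers are $(2m)^{-1}$ times $\beta_0,\dots,\beta_{m-1}$ and $m$ copies of $\beta_{2m-1}$. After the largest $j$ are removed, the rest sum to at most $\beta_j$.

Choose even positive trigonometric polynomials $\tilde s_i^{(l)}$ with

$$\inf\big(s_i^{(l)}-\tilde s_i^{(l)}\big)>0,\qquad \int_{\mathbb T}\log\big(s_i^{(l)}/\tilde s_i^{(l)}\big)<1/l. \tag{10}$$

By the Fejér–Riesz theorem, $\tilde s_i^{(l)}=|\psi_i^{(l)}|^2$, where $\psi_i^{(l)}$ is a real polynomial that is positive at zero and has no zeros in the closed disc. Let $\Psi_l=\operatorname{diag}(\psi_i^{(l)})$. The moving average with transfer function $\Psi_l$ and standard normal shocks belongs to $\mathcal P(\beta)$. Denote its value of $D(k)$ by $D_l$.

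As $l\to\infty$, $\log\tilde s_i^{(l)}$ converges weakly in $L^1$ to $\log s_i$. Here $s_i$ equals $G_m(\beta)/(2m)$ on the band of series $i$ and $\beta_{2m-1}/(2m)$ on the other band. The formula for an outer function,

$$\psi_i^{(l)}(z)=\exp\Big(\frac12\int_{\zeta\in\mathbb T}\frac{\zeta+z}{\zeta-z}\log\tilde s_i^{(l)}(\zeta)\Big),$$

shows that $\Psi_l\to\Psi_\infty$ pointwise in the disc. The limit is diagonal, with outer entries of squared modulus $s_i$. In particular, $\Psi_\infty^{-1}$ is bounded.

For each $l$, choose weights and finitely many loadings with error at most $D_l+1/l$. We may take them in $\mathbb R^{2m}$. The residual has the transfer function $Y_l\Psi_l$, where $Y_l$ is a matrix polynomial. Let $Q_l$ be an orthogonal projector of rank $2m-k$ whose range is orthogonal to the weights. Then $Y_lQ_l=Q_l$.

Pass to a subsequence along which $D_l$ tends to its lower limit, $Q_l\to Q$, and $Y_l\Psi_l$ converges weakly in $H^2$. Write the weak limit as $Y\Psi_\infty$, with $Y\in H^2$. Then $Y_l\to Y$ pointwise in the disc, so $YQ=Q$. Let $P$ be the projector onto the first $m$ coordinates. Weak lower semicontinuity of the norm gives

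$$\begin{aligned}
\liminf D_l&\ge\int_{\mathbb T}\|Y\Psi_\infty\|_2^2\\
&\ge\frac{G_m(\beta)}{2m}\Big(\int_\Omega\|YP\|_2^2+\int_{\Omega^c}\|Y(I-P)\|_2^2\Big)\\
&\ge\frac{G_m(\beta)}{2m}\int_{\mathbb T}\|YPQ-1_{\Omega^c}Q\|_2^2 .
\end{aligned}$$

In the last step we multiplied on the right by $Q$ and used $Y(I-P)Q=Q-YPQ$.

The function $YPQ$ has no Fourier coefficients of negative order. The real function $1_{\Omega^c}$ has variance $1/4$, half of which comes from such coefficients. Hence the last integral is at least $\|Q\|_2^2/8=(2m-k)/8$. It follows that $D_l>b$ for large $l$. QED.

**Proof of Theorem 2b):** Let $y_t$ be the moving average from part (a), of order $d\ge1$ and with shocks $\xi_t\in\mathbb R^{2m}$. Let $D_y>b$ be its value of $D(k)$. For $\kappa>0$, put

$$f_t=(y_{t-1},\kappa\xi_t,\kappa\xi_{t-1},\dots,\kappa\xi_{t-d}).$$

Since $y_t$ is a linear function of the last $d+1$ blocks, $f_t$ satisfies (1) with a nilpotent $\rho$, and

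$$g_t=\rho f_t=(y_t,0,\kappa\xi_t,\dots,\kappa\xi_{t-d+1}).$$

We embed this finite-dimensional process in $H$. The nonzero eigenvalues of the spectral density of $g_t$ are $\tilde s_i^{(l)}+d\kappa^2$. By (10), $g_t$ belongs to $\mathcal P(\beta)$ for small $\kappa$.

For fixed weights, the vector of factors has the form $Uy_t+\kappa o_t$. Here $U$ is a $k\times2m$ matrix, and $o_t$ is a finite moving average that does not depend on $\kappa$. Gaussian weights give a matrix $U$ of rank $k$ almost surely. For such $U$, the spectral density of the factors is bounded below by a positive multiple of $I$, uniformly for small $\kappa$.

Therefore filters that reconstruct $y_t$ with bounded error have bounded $H^2$ norms. Deleting $\kappa o_t$ from their input changes their root mean squared error by $O(\kappa)$. It follows that $\liminf_{\kappa\to0}\mathcal E\ge D_y$ almost surely. Fatou's lemma gives $R(k)>b$ for small $\kappa$. QED.

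**Proof of Theorem 2c):** Suppose that weights of norm at most one, recorded with noise of variance $\eta$, admit a filter $K$ with error less than $b$. The noise alone contributes $\eta\int_{\mathbb T}\|K\|_2^2$, so $\int_{\mathbb T}\|K\|_2^2\le b/\eta$. The spectral density of $o_t$ is at most $dkI$.

Delete the noise and then $\kappa o_t$ from the input, and keep the first block of the output. This gives

$$\sqrt{D_y}\le\sqrt b+\kappa\sqrt{dkb/\eta},$$

which is false for small $\kappa$. QED.

## 5.3 Proof of Theorem 3

By (3), Theorem 1 bounds all three versions of $W(k)$ from above. Theorem 2 bounds them from below.

For the lower bound in (4), take $m=\lfloor k/2\rfloor+1$, so that $1-k/(2m)\ge1/(k+1)$. For the upper bound, take $m=\lfloor k/2\rfloor-8$ and note that $4\cdot10^6/16^5<4$.

In case (a), $G_m(\beta)=(m!)^{-a/m}\asymp m^{-a}$. Use Theorem 1 with $m=\lfloor k/3\rfloor$ and Theorem 2 with $m=k$.

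In case (b), $\log G_m(\beta)\sim-cm^a/(1+a)$. The claim follows from (4), because $\log k=o(k^a)$.

In case (c), use Theorem 2 with $m=r$, for which $G_m(\beta)=1$. Then use Theorem 1 with $m=r+1$, for which $G_m(\beta)=\epsilon^{1/(r+1)}$. QED.
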